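# A LOCALIZED LEVENBERG-MARQUARDT METHOD FOR PTYCHOGRAPHY WITH A SINGLE RANDOM PROBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ptychography, one small probe is moved across an object and a diffraction pattern is recorded at each position. The patterns are dependent and local, so the theory for independent full-size masks does not apply. We propose a Levenberg-Marquardt (LM) method that works on overlapping windows, each with its own free phase. We assume a known square probe of $d$ pixels with independent uniform phases, and a fixed periodic object of $n$ pixels with bounded entries and local mean intensity bounded below. The scan is an arbitrarily perturbed raster that illuminates each pixel at least $C\log^9 n$ times. With high probability, the spectrally initialized method reaches relative error $\epsilon$ from noiseless data in at most $3\log_2 d+\log_2\log_2(2/\epsilon)$ LM iterations. For polylogarithmic overlap, the number of measurements and the running time are both nearly linear in $n$. The first stage of the method is stable under small adversarial noise, with an amplification factor of optimal order. For large fields of view, we also exhibit starting points in its region of convergence from which gradient methods need $\Omega(\sqrt{n/d})$ iterations.

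**Key words.** Non-convex optimization, phase retrieval, ptychography, Levenberg-Marquardt method, domain decomposition, matrix chaos

**AMS subject classification.** 49N45, 60B20, 65K05, 90C26, 94A20

## 1. Introduction.

Ptychography seeks a complex image $x$ with $n=N^2$ pixels from the intensities

$$y_{s,k}=\Big|\frac1b\sum_{\alpha\in B}p_\alpha\,x_{s+\alpha}\,e^{-2\pi i k\cdot\alpha/b}\Big|^2+\xi_{s,k},\qquad s\in S,\ k\in B. \tag{1.1}$$

Here $B=\{0,\dots,b-1\}^2$ supports the probe $p$, which has $d=b^2$ pixels, $S$ is the set of scan positions, and $\xi$ is noise. Writing $y_s=|A_sx|^2+\xi_s$ leads to the nonlinear least squares problem

$$\min_z\ f(z)=\sum_{s\in S}\big\||A_sz|^2-y_s\big\|^2. \tag{1.2}$$

Such problems are well understood for Gaussian measurements and for independent masks that cover the whole object. Candès, Li and Soltanolkotabi [3] proved linear convergence of Wirtinger flow (WF). Ma, Liu and Wen [18] proposed an LM method with two regimes for the regularization parameter. They proved linear and then quadratic convergence by comparing the Gauss-Newton (GN) matrix with its expectation. Huang [11] analyzed the GN method for Gaussian measurements without sample splitting. Huang and Wang [12] proved its convergence with $O(\log^6n)$ independent masks, and Huang and Li [10] showed that $O(\log n)$ such masks suffice for PhaseLift.

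Model (1.1) has only one mask, with $d$ random variables against $n\gg d$ unknowns. It is also ill conditioned, because a slowly varying phase error is almost invisible in every pattern. Alternating direction and LM methods work well numerically [22, 16], but the guarantees are more limited. Iwen et al. [14] obtain robust recovery by solving a linear system for a band of $xx^*$, which takes on the order of $nd$ measurements. The convergence theory of Bendory, Eldar and Boumal [2] also uses unit scan steps. The semidefinite program of Jaganathan, Eldar and Hassibi [15] allows long steps when a segment of the signal is known in advance. For a random probe, Chen and Fannjiang [5] proved uniqueness and local linear convergence of projection methods, at a rate that deteriorates as the field of view grows.

Our main contribution is a complete recovery guarantee for (1.1). Suppose that the probe is known and has independent uniform phases, that the object is fixed, periodic, bounded and has no dark blocks, and that each pixel is illuminated at least $C\log^9n$ times by a perturbed raster scan (Assumption 2.1). We prove that, with high probability, a localized LM method recovers $x$ from noiseless data in $O(\log d+\log\log(1/\epsilon))$ iterations. The size of the object enters this statement only through the overlap condition. To our knowledge, this is the first guarantee for a single probe that combines $n\,\mathrm{polylog}(n)$ measurements, nearly linear running time and stability under noise.

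Two observations replace the independence of the masks. First, the GN matrix is a polynomial of degree four in the probe, and the additive structure of its monomials makes it concentrate for every admissible scan. Second, the ratio of two different shifts of the probe has exactly independent entries. As a result, no small set of measurements can dominate.

Several ingredients come from earlier work. We follow [18] in using a spectral start, the expected GN matrix and two regimes for the parameter. Truncation is taken from Chen and Candès [6]. Huang and Wang [12] control a few bad measurements by a bound that is uniform over subsets, and we do the same. Domain decomposition and phase alignment between frames are established devices in ptychography [4, 14, 19]. Our chaos estimate uses the flattening method of [9, 1], and the quadratic stage follows [23, 7].

Section 2 states the model and two known inequalities. The method is described in Section 3 and analyzed in Section 4. Section 5 bounds its cost. Section 6 treats non-periodic objects and proves two lower bounds.

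## 2. Preliminary.

### 2.1. Problem Statement.

Let $\ell$, $\Delta$ and $M\ge5$ be positive integers, and put

$$w=\ell\Delta,\qquad b=4w,\qquad N=Mw,\qquad L=\ell^2.$$

The pixel grid $\mathbb Z_N^2$ is tiled by $\Delta\times\Delta$ *cells*, and also by the *blocks* $Q_v=wv+\{0,\dots,w-1\}^2$, $v\in\mathbb Z_M^2$. We write $z_U$ for the restriction of $z$ to a set $U$ of pixels.

**ASSUMPTION 2.1.** *The scan $S$ contains exactly one point of each cell, placed arbitrarily. For some $\kappa\in(0,1]$, the object satisfies*

$$\|x\|_\infty\le1,\qquad \|x_{Q_v}\|^2\ge\kappa w^2\quad\text{for all }v.$$

*Both $S$ and $x$ are deterministic. The probe entries $p_\alpha$ are known, independent and uniform on the unit circle.*

The object may have arbitrary phases and may vanish at individual pixels. Any scan that meets every cell contains an admissible $S$. There are $m=16Ln$ measurements, and $L\le d/16$. The number $M=4N/b$ measures the field of view.

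We partition the scan into *groups* $S_v=S\cap Q_{v-(2,2)}$ of $L$ positions each. The *window* $W_v$ is the union of the squares $s+B$, $s\in S_v$. It lies in the $5\times5$ array of blocks centered at $Q_v$. The *core* $U_v$ is the central $3\times3$ array. It is contained in every square $s+B$ of the group, and $\|x_{U_v}\|^2\ge9\kappa d/16$.

When one group is fixed, we drop $v$, restrict vectors to $W$, and write $Az=(A_sz)_{s\in S_v}$. For arrays of this shape, let $\|a\|_L^2=L^{-1}\sum_s\|a_s\|^2$. Let $P_s$ be the coordinate projection onto $s+B$, and let $\gamma(t)$ be the fraction of squares of the group that contain the pixel $t$. Then $1/L\le\gamma\le1$ on $W$, and $\gamma=1$ on $U$. Since $A_s^*A_s=P_s$ and $A_sA_s^*=I$,

$$\|Ah\|_L^2=\sum_t\gamma(t)|h_t|^2\le\|h\|^2,\qquad \|Ah\|_\infty\le\|h\|. \tag{2.1}$$

The noise has *level* $\nu$ if $\|\xi\|_L\le\nu\sqrt d$ in every group, that is, if its root mean square there is at most $\nu$. It may depend on the probe.

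Let $\mathbf{dist}_U(z,x)=\min_{|\zeta|=1}\|z_U-\zeta x_U\|$. We omit the subscript for the whole grid. The *local error* of a family of vectors $z^v\in\mathbb C^{U_v}$ is

$$\rho=d^{-1/2}\max_v\mathbf{dist}_{U_v}(z^v,x). \tag{2.2}$$

The letters $C,c$ denote positive constants that depend at most on $\kappa$.

### 2.2. Two Known Inequalities.

The first is the noncommutative Khintchine inequality for the Schatten norm $\|\cdot\|_{(q)}$.

**LEMMA 2.2 ([17]).** *Let $g_j$ be independent standard complex Gaussians, let $X_j$ be matrices, and let $q\ge2$. Denote by $X_{\rm row}$ and $X_{\rm col}$ the block row and block column formed by the $X_j$. Then*

$$\Big(\mathbb E\Big\|\sum_jg_jX_j\Big\|_{(q)}^q\Big)^{1/q}\le C\sqrt q\,\max\{\|X_{\rm row}\|_{(q)},\|X_{\rm col}\|_{(q)}\}.$$

The second is a special case of a lemma of Rudelson and Vershynin.

**LEMMA 2.3 ([21]; [8, Lemma 12.36]).** *Let $\{\phi_\alpha\}$ be an orthonormal basis of $\mathbb C^d$, $d\ge2$, with all entries of modulus $d^{-1/2}$. Let $\varepsilon_\alpha$ be independent random signs. For $1\le j\le d$,*

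$$\mathbb E\max_{|T|\le j}\Big\|\Big(\sum_\alpha\varepsilon_\alpha\phi_\alpha\phi_\alpha^*\Big)_{T\times T}\Big\|\le C\sqrt{j/d}\,\log^2d.$$

## 3. A Localized LM Method.

Set $K=10\sqrt{\log n}$. We first replace each observation by the nearest point of $[0,K^2]$. Each core is then initialized from its own group.

**Algorithm 1: Local spectral initialization**

1. For each $v$, let $\bar y$ be the mean of the observations of the group, and form
$$G=d\Big(\frac1L\sum_{s\in S_v}A_s^*\,\mathrm{diag}(y_s)A_s-\bar yI\Big)_{U_v\times U_v}.$$
2. Compute the largest eigenvalue $\lambda$ of $G$. Let $z^v$ be a corresponding eigenvector with $\|z^v\|^2=\max(\lambda,0)$.

For $z\in\mathbb C^W$, let $\chi$ be the indicator of the measurements with $|Az|\le2K$. The truncated residual, Jacobian and GN matrix are

$$r(z)=\chi\circ(|Az|^2-y),\qquad J(z)u=2\chi\circ\mathrm{Re}(\overline{Az}\circ Au),\qquad \Psi(z)=J(z)^*J(z).$$

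Here $\circ$ is the entrywise product. The map $J(z)$ is real-linear, and its adjoint refers to the real inner products that induce $\|\cdot\|$ and $\|\cdot\|_L$. The LM equation is

$$(\Psi(z)+\mu I)\hat u=-J(z)^*r(z). \tag{3.1}$$

An *LM step* replaces $z$ by $z+u$, where $u$ is any vector with

$$\|(\Psi(z)+\mu I)u+J(z)^*r(z)\|\le\tfrac12\mu^2\|u\|. \tag{3.2}$$

This includes the exact step. Condition (3.2) gives $\|u-\hat u\|\le\frac\mu2\|u\|$, and hence

$$\|u-\hat u\|\le\mu\|\hat u\|\qquad\text{if }0<\mu\le1. \tag{3.3}$$

To *align* $z'$ with $z$ on a block $Q$ means to multiply $z'$ by the phase of $(z'_Q)^*z_Q$, taken as $1$ if this number is zero. We use alignment in two ways.

- *Assembly at $v$.* The four cores $U_{v+(\pm1,\pm1)}$ contain $Q_v$ and cover $W_v$. Align their vectors with $z^v$ on $Q_v$. Give each pixel of $W_v$ its value from one of the aligned vectors that is defined there.
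- *Stitching.* Take a spanning tree of depth at most $M$ in the nearest-neighbor graph on $\mathbb Z_M^2$. Going outward from the root, align each $z^v$ with its already rotated parent on $Q_v$. Output the image that equals the rotated $z^v$ on each $Q_v$.

**Algorithm 2: The localized LM method**

1. **Input:** a family $\{z^v\}$ and $\epsilon\in(0,1)$. Set $\mu_*=10^{-9}\kappa^4$ and $k_0=\lceil2\log_2d\rceil$.
2. **First stage.** Repeat the following sweep $k_0$ times. Simultaneously for all $v$, assemble at $v$, take one LM step with $\mu=\mu_*$, and let the new $z^v$ be the restriction of the result to $U_v$.
3. **Second stage.** Assemble once more at every $v$. On each window separately, take LM steps with $\mu=\|r(z)\|_L$ until $\|r(z)\|_L\le\epsilon/n$. Restrict the result to $U_v$.
4. **Output:** the stitched image $\hat z$.

For noisy data we omit the second stage and allow any number of sweeps.

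The phases of distant windows are reconciled only in the last step, so slowly varying phase errors do not delay the iteration. The exchanges in the first stage supply good values near the edge of each window, where its own group provides little illumination.

## 4. Analysis of the LM Method.

**THEOREM 4.1.** *For every $\kappa\in(0,1]$ there are $C_0,C,c_*>0$ with the following property. Suppose that Assumption 2.1 holds and $L\ge C_0\log^9n$. Put $\rho_*=c_*\log^{-5/2}n$. With probability at least $1-n^{-10}$ over the probe, the following statements hold for every noise of level $\nu\le\log^{-5}n$.*

1. *The output of Algorithm 1 has local error at most $\rho_*$.*
2. *Starting from any family with local error $\rho_0\le\rho_*$, the sweeps of the first stage satisfy*
$$\rho_{k+1}\le\tfrac12\rho_k+60\nu/\kappa\qquad\text{for all }k\ge0. \tag{4.1}$$
*Stitching after $k$ sweeps gives*
$$\mathbf{dist}(\hat z,x)\le CM(2^{-k}+\nu)\|x\|. \tag{4.2}$$
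3. *If $\nu=0$ and $\rho_0\le\rho_*$, each step $z\mapsto z_+$ of the second stage satisfies*
$$\mathbf{dist}_{W}(z_+,x)\le270\kappa^{-2}L\,\mathbf{dist}_W(z,x)^2. \tag{4.3}$$
*Algorithm 2 stops after at most $3\log_2d+\log_2\log_2(2/\epsilon)$ LM steps per window, and $\mathbf{dist}(\hat z,x)\le\epsilon\|x\|$.*

Since $n\ge d\ge L\ge C_0$, we may assume throughout that $n$, $d$ and $L$ exceed any given constant.

### 4.1. Lemmas for the Proof.

For a fixed group, define

$$Y=\frac1L\sum_sA_s^*\,\mathrm{diag}(|A_sx|^2)A_s,\qquad Z=\frac1L\sum_sA_s^*\,\mathrm{diag}((A_sx)^2)\overline{A_s}.$$

These matrices determine the GN matrix at the solution, because

$$\|2\,\mathrm{Re}(\overline{Ax}\circ Ah)\|_L^2=2h^*Yh+2\,\mathrm{Re}(h^*Z\bar h). \tag{4.4}$$

The first lemma shows that they concentrate, although all summands involve the same random variables.

**LEMMA 4.2.** *With $x^s=P_sx$,*

$$\begin{aligned}
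\mathbb EY&=\frac1{Ld}\sum_s\big(\|x^s\|^2P_s+x^s(x^s)^*-\mathrm{diag}(|x^s|^2)\big),\\
\mathbb EZ&=\frac1{Ld}\sum_s\big(2x^s(x^s)^\top-\mathrm{diag}((x^s)^2)\big).
\end{aligned} \tag{4.5}$$

*Let $\omega$ be a deterministic weight on $W$ with $\gamma\le\omega\le1$. Put $D=\mathrm{diag}(\omega)^{-1/2}$ and $H=d^{-1}\sum_{t\in W}1/\omega(t)$. With probability at least $1-2n^{-20}$,*

$$\|D(X-\mathbb EX)D\|\le C\sqrt{H/L}\,\log^2n\qquad\text{for }X=Y,Z. \tag{4.6}$$

*Proof.* 1) *Expansion.* Let $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_4)\in B^4$ range over the solutions of $\alpha_1+\alpha_2\equiv\alpha_3+\alpha_4\pmod b$. Any three components determine the fourth. Put $p_{\boldsymbol\alpha}=\bar p_{\alpha_1}\bar p_{\alpha_2}p_{\alpha_3}p_{\alpha_4}$, and let $E_{t,t'}$ denote the matrix units. Summation over the frequencies gives

$$\begin{aligned}
Y&=\frac1{Ld}\sum_{s,\boldsymbol\alpha}p_{\boldsymbol\alpha}\,\bar x_{s+\alpha_2}x_{s+\alpha_4}E_{s+\alpha_1,s+\alpha_3},\\
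Z&=\frac1{Ld}\sum_{s,\boldsymbol\alpha}p_{\boldsymbol\alpha}\,x_{s+\alpha_3}x_{s+\alpha_4}E_{s+\alpha_1,s+\alpha_2}.
\end{aligned}$$

The pairs $\{\alpha_1,\alpha_2\}$ and $\{\alpha_3,\alpha_4\}$ are either equal or disjoint. If they are equal, then $p_{\boldsymbol\alpha}=1$, and these summands add up to (4.5). If they are disjoint, then $\mathbb Ep_{\boldsymbol\alpha}=0$, and we call $(s,\boldsymbol\alpha)$ a *term*. Thus $X-\mathbb EX$ is the sum over all terms. A term occupies the position $(t,t')=(s+\alpha_1,s+\alpha_j)$, where $j=3$ for $Y$ and $j=2$ for $Z$.

2) *Decoupling.* Let $g^1,\dots,g^4$ be independent standard complex Gaussian vectors indexed by $B$. Put $g=\frac12\sum_ig^i$, and realize the probe as $p=g/|g|$. The differences $g^i-g/2$ are independent of $g$. They are also independent across pixels, and at each pixel their joint law is invariant under a common rotation. In a term, no pixel occurs both with and without conjugation. Hence every product that contains one of these differences has conditional mean zero, and

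$$\mathbb E\big[\bar g^1_{\alpha_1}\bar g^2_{\alpha_2}g^3_{\alpha_3}g^4_{\alpha_4}\,\big|\,p\big]=c_{\boldsymbol\alpha}p_{\boldsymbol\alpha},\qquad c_{\boldsymbol\alpha}=\frac1{16}\mathbb E\prod_i|g_{\alpha_i}|\ge\frac{\pi^2}{256}>\frac1{26}.$$

Therefore $D(X-\mathbb EX)D=\mathbb E[X'\mid p]$, where

$$X'=\sum_{\rm terms}a_{s,\boldsymbol\alpha}\,\bar g^1_{\alpha_1}\bar g^2_{\alpha_2}g^3_{\alpha_3}g^4_{\alpha_4}E_{t,t'},\qquad |a_{s,\boldsymbol\alpha}|\le\frac{26}{Ld\sqrt{\omega(t)\omega(t')}}.$$

For $R\subset\{1,2,3,4\}$, arrange the coefficients in a matrix $X_R$ with rows indexed by $(t,(\alpha_i)_{i\in R})$ and columns by $(t',(\alpha_i)_{i\notin R})$. Its rank is at most $2d^3$. For $q=20\log n$, its Schatten and operator norms are therefore comparable. Apply Lemma 2.2 to each of the four Gaussian vectors in turn, conditionally on those that remain. With Jensen's inequality, this yields

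$$\big(\mathbb E\|D(X-\mathbb EX)D\|^q\big)^{1/q}\le Cq^2\max_R\|X_R\|. \tag{4.7}$$

3) *The matrices $X_R$.* Note that $1\le H\le2L$ and $1/\omega\le L$. Moreover, a pixel $t$ belongs to at most $L\omega(t)$ squares of the group.

If $|R|\le1$, a column determines $\boldsymbol\alpha$ and then $s$, so it contains at most one term. Hence $\|X_R\|^2$ is the largest squared norm of a row. Given $t$, $s$ and $t'$, there are at most $d$ terms. It follows that

$$\|X_R\|^2\le\frac{26^2}{L^2d^2}\max_t\frac{L\omega(t)}{\omega(t)}\sum_{t'}\frac d{\omega(t')}=\frac{26^2H}L.$$

The case $|R|\ge3$ is symmetric.

For $|R|=2$ we use a consequence of the Cauchy-Schwarz inequality. If the entries of a matrix are bounded in modulus by $\sqrt{\beta\beta'}$, for nonnegative arrays $\beta$ and $\beta'$, then its squared norm is at most the largest row sum of $\beta$ times the largest column sum of $\beta'$.

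First take $\beta=1/\omega(t)$ and $\beta'=1/\omega(t')$ on the terms. If $1\notin R$, a term in a given row is determined by $s$, so the row sum is at most $L$. If $1\in R$, the row determines $s$ and contains at most $d$ terms, so its sum is at most $dL$. Likewise, the column sums are at most $L$ if $j\in R$, and at most $dL$ otherwise. Unless $1\in R$ and $j\notin R$, we obtain $\|X_R\|^2\le26^2/d\le26^2H/L$.

In the remaining case, a row fixes $s$ and two components other than $\alpha_j$, so its terms have distinct $t'$. Similarly, the terms of a column have distinct $t$. Now take $\beta=1/\omega(t')$ and $\beta'=1/\omega(t)$. Both sums are at most $dH$, so $\|X_R\|\le26H/L\le26\sqrt{2H/L}$.

Markov's inequality and (4.7) now give (4.6). □

We use two weights. For $\omega=1$ we have $H\le2$. For $\omega=\gamma$ we claim that

$$H\le C\ell. \tag{4.8}$$

Number the cells of the $5\times5$ array of blocks by $(j_1,j_2)\in\{0,\dots,5\ell-1\}^2$. The scan points of the group lie in the cells $(i_1,i_2)\in\{0,\dots,\ell-1\}^2$. Such a point illuminates the whole cell $(j_1,j_2)$ whenever both $j_1-i_1$ and $j_2-i_2$ lie in $[1,4\ell-1]$. On that cell, therefore, $L\gamma\ge a(j_1)a(j_2)$, where $a(j)=\min(j,\ell,5\ell-1-j)$. On the at most $20\ell$ border cells we use $L\gamma\ge1$ at the pixels of $W$. Thus

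$$\sum_{t\in W}\frac1{\gamma(t)}\le L\Delta^2\big(20\ell+(5+2\log\ell)^2\big)\le Cd\ell,$$

which proves (4.8).

The next lemma bounds the contribution of any small set of measurements.

**LEMMA 4.3.** *Let $\Lambda=C\log^2n$ with a sufficiently large absolute constant. With probability at least $1-n^{-17}$, the following holds in every group. For all $h$, all $\rho,\tau>0$ and all arrays $a$ with $\|a\|_L\le\rho\sqrt d$,*

$$\|\mathbf 1_{\{|a|>\tau\}}\circ Ah\|_L^2\le\Big(\frac1L+\frac{\Lambda\rho}\tau\Big)\|h\|^2. \tag{4.9}$$

*Proof.* Let $\phi_\alpha$ be the columns of the unitary Fourier matrix on $\mathbb Z_b^2$. For distinct $s,s'$ in one group,

$$A_sA_{s'}^*=\Big(\sum_{\alpha\in B\cap(B+s'-s)}\zeta_\alpha\phi_\alpha\phi_\alpha^*\Big)D',\qquad \zeta_\alpha=p_\alpha\bar p_{\alpha+s-s'},$$

where $D'$ is diagonal and unitary. The edges $\{\alpha,\alpha+s-s'\}$ form disjoint paths in $B\subset\mathbb Z^2$. Revealing the probe along these paths shows that the $\zeta_\alpha$ are independent and uniform on the circle.

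Let $\Theta_j$ be the largest norm of a principal submatrix of order at most $j$ of $\sum\zeta_\alpha\phi_\alpha\phi_\alpha^*$. By symmetry, the contraction principle and Lemma 2.3, $\mathbb E\Theta_j\le C\sqrt{j/d}\log^2d$. For $j$-sparse unit vectors $u,u'$ we have

$$\sum_\alpha|\phi_\alpha^*u|^2|\phi_\alpha^*u'|^2\le j/d,$$

so $\Theta_j$ is a $\sqrt{j/d}$-Lipschitz function of $\zeta$. A uniform phase is a Lipschitz function of a standard real Gaussian. Gaussian concentration therefore gives $\Theta_j\le\Lambda\sqrt{j/(2d)}$, except with probability $n^{-20}$. We take a union bound over $s$, $s'$ and $j\le d$.

Let $T_s=\{k:|a_{s,k}|>\tau\}$, so that $\sum_s|T_s|\le Ld\rho^2/\tau^2$. The best constant in (4.9) is $1/L$ times the norm of the Gram matrix with blocks $(A_sA_{s'}^*)_{T_s\times T_{s'}}$. Its diagonal blocks are identities. Its off-diagonal part has squared norm at most

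$$\sum_{s\ne s'}\Lambda^2\frac{|T_s|+|T_{s'}|}{2d}\le\frac{\Lambda^2L^2\rho^2}{\tau^2}.$$

This proves (4.9). □

Let $\mathcal E$ be the event that, in every group, (4.6) holds for both weights, (4.9) holds, and $\|Ax\|_\infty\le K$. By Hoeffding's inequality, each of the $m\le n^2$ entries violates the last condition with probability at most $4n^{-25}$. Hence $\mathbb P(\mathcal E)\ge1-n^{-10}$.

From now on we work on $\mathcal E$, under the hypotheses of Theorem 4.1. Clipping the observations can only decrease $|\xi|$ entrywise, and afterwards $|\xi|\le K^2$. The event is unchanged when $x$ is multiplied by a phase, so we may choose that phase freely in each window.

**LEMMA 4.4.** *In every group, $\|J(x)\|\le3$. With $\sigma=\kappa/(3\ell)$, every $h\in\mathbb C^W$ satisfies*

$$\|J(x)h\|_L\ge\frac\kappa3\min_{\theta\in\mathbb R}\|(h-i\theta x)_U\|,\qquad \|J(x)h\|_L\ge\sigma\min_{\theta\in\mathbb R}\|h-i\theta x\|. \tag{4.10}$$

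*Proof.* No measurement is truncated at $x$. Let $\Phi(h)$ be the expectation of (4.4), and put $h^s=P_sh$. By (4.5), $\Phi=L^{-1}\sum_s\Phi_s$, where

$$\Phi_s(h)=\frac2d\Big(\|x^s\|^2\delta_s^2+3\big(\mathrm{Re}\,(x^s)^*h\big)^2-2\sum_{t\in s+B}(\mathrm{Re}\,\bar x_th_t)^2\Big),\qquad \delta_s=\min_{\theta\in\mathbb R}\|h^s-i\theta x^s\|.$$

The last sum is unchanged when $h$ is replaced by $h-i\theta x$, so it is at most $\delta_s^2$. For $d\ge32/\kappa$ we obtain

$$\kappa\delta_s^2\le\Phi_s(h)\le8\|h^s\|^2.$$

By (4.6) with $\omega=\gamma$, together with (4.8) and (2.1),

$$\big|\|J(x)h\|_L^2-\Phi(h)\big|\le CL^{-1/4}\log^2n\,\|Ah\|_L^2\le\frac{\kappa^2}{18}\|Ah\|_L^2. \tag{4.11}$$

This gives $\|J(x)\|\le3$.

Since $J(x)(ix)=0$, it suffices to prove (4.10) when $\mathrm{Im}\,x_U^*h_U=0$. If $\theta_s$ attains $\delta_s$, restriction to $U$ shows that $|\theta_s|\|x_U\|\le\delta_s$. Therefore

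$$\|h^s\|\le\Big(1+\frac{\|x^s\|}{\|x_U\|}\Big)\delta_s\le\frac7{3\sqrt\kappa}\delta_s.$$

It follows that $\Phi(h)\ge\frac{\kappa^2}6\|Ah\|_L^2$. By (4.11), $\|J(x)h\|_L\ge\frac\kappa3\|Ah\|_L$. Both claims follow, because $\gamma=1$ on $U$ and $\gamma\ge\ell^{-2}$ on $W$. □

We next bound the linearization error uniformly, so that the iterates may depend on the probe.

**LEMMA 4.5.** *For $z=x+h\in\mathbb C^W$, put*

$$\eta(h)=\min\Big\{\|h\|,\ \big(9K^2/L+6K\Lambda\|h\|/\sqrt d\big)^{1/2}\Big\}.$$

*Then*

$$\|J(z)-J(x)\|\le2\eta(h),\qquad \|r(z)-J(z)h\|_L\le\eta(h)\|h\|+\nu\sqrt d. \tag{4.12}$$

*Proof.* Let $e=\min(|Ah|,3K)$ entrywise. For a unit vector $u$, Lemma 4.3 gives

$$\|e\circ Au\|_L^2=\int_0^{3K}2\tau\,\|\mathbf 1_{\{|Ah|>\tau\}}\circ Au\|_L^2\,d\tau\le\frac{9K^2}L+\frac{6K\Lambda\|h\|}{\sqrt d}.$$

Together with (2.1), this shows that $\|e\circ Au\|_L\le\eta(h)$.

Where $\chi=1$ we have $|Ah|\le3K$. Where $\chi=0$ we have $|Ax|\le K\le|Ah|$. In both cases $|\chi\circ Az-Ax|\le e$, which proves the first bound. The second follows from

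$$r(z)-J(z)h=-\chi\circ(|Ah|^2+\xi),\qquad \chi\circ|Ah|^2\le e\circ|Ah|.\qquad\square$$

The following lemma drives the first stage. It shows that one LM step on a window greatly reduces the error on its core.

**LEMMA 4.6.** *Let $z=x+h$ with $\|h\|\le\rho\sqrt d$, and let $0<\mu\le1$. Suppose that $\eta(h)\le\sqrt\mu$ and $\tau:=\rho+\nu/\sqrt\mu\le\sqrt\mu$. Then an LM step produces $z_+$ with*

$$\mathbf{dist}_U(z_+,x)\le60\kappa^{-1}(\sqrt\mu\,\rho+\nu)\sqrt d.$$

*Proof.* Write $J=J(z)$ and $a=Jh-r(z)$. By (4.12), $\|a\|_L\le\tau\sqrt{\mu d}$. The vector $\hat h=h+\hat u$ minimizes

$$\|J\hat h-a\|_L^2+\mu\|\hat h-h\|^2.$$

Thus $(J\hat h,\sqrt\mu\,\hat h)$ is an orthogonal projection of $(a,\sqrt\mu\,h)$, and

$$\|J\hat h\|_L^2+\mu\|\hat h\|^2\le2\mu\tau^2d.$$

Using (4.12) again, we obtain $\|J(x)\hat h\|_L\le3\sqrt2\,\tau\sqrt{\mu d}$. Also $\|\hat u\|\le3\tau\sqrt d$. By (3.3) and $\|J(x)\|\le3$, the vector $h_+=z_+-x$ satisfies

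$$\|h_+\|\le5\tau\sqrt d,\qquad \|J(x)h_+\|_L\le14\tau\sqrt{\mu d}.$$

Let $\theta\in\mathbb R$ minimize $\|(h_+-i\theta x)_U\|$. Then $|\theta|\|x_U\|\le5\tau\sqrt d$. From (4.10) and $|e^{i\theta}-1-i\theta|\le\theta^2/2$,

$$\|(z_+-e^{i\theta}x)_U\|\le42\kappa^{-1}\tau\sqrt{\mu d}+17\kappa^{-1/2}\tau^2\sqrt d.$$

Since $\tau\le\sqrt\mu$, the claim follows. □

Once the error is small enough, each window can proceed on its own.

**LEMMA 4.7.** *Let $\nu=0$ and $0<\delta:=\mathbf{dist}_W(z,x)\le\sigma^2/60$.*

1. *The spectrum of $\Psi(z)$ on the invariant subspace $\mathcal H=\{u:\mathrm{Im}\,z^*u=0\}$ lies in $[\sigma^2/4,16]$.*
2. *The local error bound $\sigma\delta/4\le\|r(z)\|_L\le4\delta$ holds.*
3. *An LM step with $\mu=\|r(z)\|_L$ gives $\mathbf{dist}_W(z_+,x)\le30\delta^2/\sigma^2$.*

*Proof.* Choose the phase of $x$ so that $h=z-x$ has norm $\delta$. Then $x^*z$ is real, and $h\in\mathcal H$. By (4.12), $\|J(z)-J(x)\|\le2\delta\le\sigma/2$. By Lemma 4.4, all singular values of $J(z)$ except the smallest therefore lie in $[\sigma/2,4]$. Since $J(z)(iz)=0$, part 1 follows.

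The vector $a=J(z)h-r(z)$ satisfies $\|a\|_L\le\delta^2$. Together with $\sigma\delta/2\le\|J(z)h\|_L\le(3+2\delta)\delta$, this proves part 2.

Finally, $h+\hat u=(\Psi(z)+\mu I)^{-1}(\mu h+J(z)^*a)$, so

$$\|h+\hat u\|\le\frac{4\mu\delta}{\sigma^2}+\frac{2\delta^2}\sigma\le\frac{18\delta^2}{\sigma^2}\le\delta.$$

By (3.3), the inexactness adds at most $\mu\|\hat u\|\le8\delta^2$. □

**LEMMA 4.8.** *Suppose that a family has local error $\rho\le1$. Then each assembled vector $z$ and the stitched image $\hat z$ satisfy*

$$\mathbf{dist}_{W_v}(z,x)\le200\kappa^{-1}\rho\sqrt d,\qquad \mathbf{dist}(\hat z,x)\le100\kappa^{-3/2}M\rho\|x\|.$$

*Proof.* Let two members $z,z'$ of the family be within $\rho\sqrt d$ of $\zeta x$ and $\zeta'x$ on their cores, where $|\zeta|=|\zeta'|=1$. On a common block $Q$,

$$\big|(z'_Q)^*z_Q-\overline{\zeta'}\zeta\|x_Q\|^2\big|\le3\rho d,\qquad \|x_Q\|^2\ge\kappa d/16.$$

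The phases of two numbers $a$ and $a'\neq0$ differ in modulus by at most $2|a-a'|/|a'|$. After alignment, the reference phases of the two vectors therefore differ by at most $96\rho/\kappa$.

In an assembly, each of the four pieces is thus within $97\rho\sqrt d/\kappa$ of the same multiple of $x$. This gives the first bound. In stitching, the phase errors add along at most $M$ edges. The error on each block is then at most $w\rho(4+96M/\kappa)$. Summing squares over the $M^2$ blocks and using $\|x\|\ge\sqrt\kappa N$ gives the second bound. □

### 4.2. Proof of Theorem 4.1.

1) *The first stage.* Suppose that $\rho_k\le\rho_*$. By Lemma 4.8, each assembled vector has the form $x+h$, for a suitable phase of $x$, with $\|h\|\le\rho\sqrt d$ and $\rho=200\rho_k/\kappa$. Since $K\Lambda=C\log^{5/2}n$,

$$\eta(h)^2\le900\,L^{-1}\log n+Cc_*.$$

We choose $c_*$ small and then $C_0$ large, so that this is at most $\mu_*$ and also $\rho+\nu/\sqrt{\mu_*}\le\sqrt{\mu_*}$. Lemma 4.6 gives

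$$\rho_{k+1}\le12000\kappa^{-2}\sqrt{\mu_*}\,\rho_k+60\nu/\kappa\le\tfrac12\rho_k+60\nu/\kappa.$$

For large $n$ we have $120\nu/\kappa\le\rho_*$, so the hypothesis $\rho_k\le\rho_*$ persists. This proves (4.1). Lemma 4.8 then gives (4.2).

2) *The initialization.* By Parseval's identity, the mean noiseless intensity of a group is $(Ld)^{-1}\sum_s\|x^s\|^2$. It differs from $\bar y$ by at most $\nu$. Every square of the group contains $U$, so (4.5) and (4.6) with $\omega=1$ yield

$$\frac1d\|G-x_Ux_U^*\|\le\frac{C\log^2n}{\sqrt L}+\frac1d+\nu+\Big\|\frac1L\sum_sA_s^*\,\mathrm{diag}(\xi_s)A_s\Big\|. \tag{4.13}$$

Apply (4.9) and (2.1) to the level sets of $|\xi|$. The last norm is at most

$$\int_0^{K^2}\min\Big(1,\frac1L+\frac{\Lambda\log^{-5}n}\tau\Big)d\tau\le\frac{K^2}L+\frac{C\log\log n}{\log^3n}.$$

By increasing $C_0$, we can therefore make the right side of (4.13) an arbitrarily small multiple of $\log^{-5/2}n$. The nonzero eigenvalue of $x_Ux_U^*/d$ lies in $[9\kappa/16,1]$. By the Weyl and Davis-Kahan inequalities, the local error of Algorithm 1 is at most $C$ times the right side of (4.13). It is thus at most $\rho_*/2$.

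3) *The second stage.* Let $\nu=0$, and let $\delta_j$ be the distance to $x$ on a window after $j$ steps of this stage. By (4.1) and Lemma 4.8,

$$\delta_0\le200\kappa^{-1}\rho_*d^{-3/2}\le\sigma^2/60,$$

because $L\le d$ and $d$ is large. Put $\beta_j=30\delta_j/\sigma^2$. Lemma 4.7 and induction give (4.3) and

$$\beta_0\le\tfrac12,\qquad \beta_{j+1}\le\beta_j^2,\qquad \|r(z_j)\|_L\le\beta_j\le2^{-2^j}. \tag{4.14}$$

The stage ends after at most $\lceil\log_2\log_2(n/\epsilon)\rceil$ steps. The stated total follows from $\log_2(n/\epsilon)\le\log_2n\cdot\log_2(2/\epsilon)$ and $4\log_2n\le d$.

At termination, the local error bound gives $\delta_j\le4\epsilon/(n\sigma)$. The local error of the family is therefore at most $3\epsilon/(\kappa n)$. By Lemma 4.8,

$$\mathbf{dist}(\hat z,x)\le300\kappa^{-5/2}\frac Mn\,\epsilon\|x\|\le\epsilon\|x\|. \tag{4.15}$$

This completes the proof. □

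## 5. Solving the LM Equation by Conjugate Gradients.

Theorem 4.1 already allows inexact steps. It remains to count the conjugate gradient (CG) iterations needed for (3.2).

**THEOREM 5.1.** *Under the hypotheses of Theorem 4.1 with $\nu=0$, Algorithms 1 and 2 can be implemented so that, with probability at least $1-2n^{-10}$, they reach relative error $\epsilon$ in*

$$O\big(m\sqrt L\,\log^2n\,\log(n/\epsilon)\big)$$

*arithmetic operations.*

*Proof.* A product with $G$ or $\Psi(z)$ costs $O(Ld\log d)$ operations by the fast Fourier transform. One such product in every window costs $O(m\log d)$.

By (4.13), every eigenvalue of $G$ other than the largest is at most half of the largest in modulus. Thus $O(\log n)$ power iterations from independent Gaussian vectors compute all initial vectors to relative accuracy $1/n$, except with probability $n^{-10}$. The local error remains below $\rho_*$.

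Suppose that the coefficient matrix of (3.1) has bounded norm, and has condition number $\varkappa$ on an invariant subspace containing the right side. Then CG started from zero reaches (3.2) in $O(\sqrt\varkappa\log(2\varkappa/\mu))$ iterations. In the first stage, $\|J(z)\|\le5$ and $\mu=\mu_*$, so each LM step takes $O(1)$ products.

In the second stage, the right side lies in $\mathcal H$, where $\varkappa\le CL$ by Lemma 4.7. The same lemma gives $\mu_j\ge\sigma^3\beta_j/120$. Step $j$ therefore takes $O(\sqrt L\log L\log(1/\beta_j))$ products. It is executed only if $\beta_j>\epsilon/n$. By (4.14), the numbers $\log(1/\beta_j)$ at least double at each step, so their sum over the executed steps is at most $2\log(n/\epsilon)$. Adding the costs proves the claim. □

For $L=\mathrm{polylog}(n)$, the total is $n\,\mathrm{polylog}(n)\log(2/\epsilon)$.

## 6. Extensions and Lower Bounds.

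### 6.1. Non-periodic Objects.

Periodicity can be replaced by a scanned margin of $O(\log d)$ probe widths around the region of interest.

**COROLLARY 6.1.** *Let $V$ be a connected set of block indices. Suppose that noiseless data are recorded for all groups whose indices are within $\ell_\infty$ distance $k_0+1$ of $V$. Suppose also that the blocks they illuminate lie in the $N\times N$ square, that Assumption 2.1 holds for these groups and blocks, and that $L\ge C_0\log^9n$. Then, with probability at least $1-n^{-10}$, the method recovers $x$ on $\bigcup_{v\in V}Q_v$ to relative error $\epsilon$, within the iteration bound of Theorem 4.1.*

*Proof.* Extend the object by $1$ on the other blocks, and extend the scan arbitrarily to an admissible scan of the torus. After $k$ sweeps, $z^v$ depends only on the groups within distance $k$ of $v$. The second stage adds one more layer. Hence the vectors for $v\in V$ can be computed from the recorded data, and Theorem 4.1 applies to them.

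Stitch along a spanning tree of $V$. Its depth is at most $M^2$, so the factor $M/n$ in (4.15) becomes $M^2/n=w^{-2}\le1/L$. This is still sufficiently small. □

### 6.2. Lower Bounds.

The factor $M$ in (4.2) cannot be improved by any method. Related bounds for local measurements appear in [13].

**PROPOSITION 6.2.** *Under the hypotheses of Theorem 4.1, let $\nu>0$. There is a deterministic object $x'$ with $|x'|=|x|$ and*

$$\mathbf{dist}(x',x)\ge c\min(1,M\nu)\|x\|$$

*such that, with probability at least $1-2n^{-10}$, the noiseless data of $x'$ are data of $x$ with noise of level $\nu$.*

*Proof.* Let $\psi(v)$ be the cyclic distance from $v_1$ to $0$, divided by $M$. For $a\in(0,1]$, put $x'=e^{ia\psi(v)}x$ on $Q_v$. A fixed fraction of the blocks have $\psi\le1/8$, and a fixed fraction have $\psi\ge1/4$. Hence $\mathbf{dist}(x',x)\ge ca\|x\|$.

On $W_v$, put $\tilde x=e^{ia\psi(v)}x$. Then $\|x'-\tilde x\|\le3a\sqrt d/M$. On the events $\mathcal E$ of both objects, Lemma 4.4 gives

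$$\big\||Ax'|^2-|Ax|^2\big\|_L=\tfrac12\big\|(J(x')+J(\tilde x))(x'-\tilde x)\big\|_L\le9a\sqrt d/M.$$

Take $a=\min(1,M\nu/9)$. □

We call an iteration for (1.2) a *gradient method* if

$$z_{k+1}\in z_0+\mathrm{span}\{\nabla f(z_0),\dots,\nabla f(z_k)\}.$$

This includes WF with any step sizes, its momentum variants and nonlinear CG. The next proof uses the propagation argument familiar from first-order complexity theory [20].

**PROPOSITION 6.3.** *Under the hypotheses of Theorem 4.1, let $\nu=0$ and $M\ge100/\rho_*$. There is an image $z_0$ whose restrictions to the cores have local error at most $\rho_*$, such that every gradient method started at $z_0$ satisfies*

$$\mathbf{dist}(z_k,x)\ge\tfrac14\sqrt\kappa\,\|x\|\qquad\text{for all }k\le\tfrac1{10}\sqrt{n/d}.$$

*Proof.* Let $j(v)$ be the cyclic distance from $v_1$ to the integers in $[0,M/2)$. Put $z_0=e^{i\min(1,\rho_*j(v))}x$ on $Q_v$. The phase changes by at most $\rho_*$ between neighboring blocks, so the local error is at most $\rho_*$. Moreover, $z_0=x$ on one strip and $z_0=e^ix$ on another, each of width at least $0.45N$.

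The gradient vanishes at a pixel whenever all patterns involving that pixel are fitted exactly. By induction, $z_k=z_0$ on both strips after $kb$ pixels are removed from each side. For $k\le N/(10b)$, each remaining strip contains at least $M^2/5$ blocks. Thus

$$\mathbf{dist}(z_k,x)^2\ge\frac{\kappa n}5\cdot\frac{|1-e^i|^2}2\ge\frac\kappa{16}\|x\|^2.\qquad\square$$

From the same starting point, Algorithm 2 needs $O(\log d+\log\log(1/\epsilon))$ iterations with high probability. This comparison concerns the worst start in the region of convergence, not the spectral start. The gain in the field of view comes from the free local phases, and the double logarithm comes from the LM steps.

## 7. Conclusion and future work.

A single known random probe, scanned with polylogarithmic overlap, suffices to recover a fixed bounded object without dark blocks, stably and in nearly linear time. The comparison of the GN matrix with its expectation remains valid without independent masks, and the windows remove the ill conditioning caused by a large field of view.

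The constants and the exponent $9$ have not been optimized, and we report no numerical experiments. We do not know whether a constant overlap suffices, or whether the truncation can be dropped. Structured probes and blind ptychography, in which the probe is also unknown, are not covered by our analysis.
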